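# Convergence of Winnow-MaxEnt by averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the convergence theorem for Winnow-MaxEnt (Moreton, 2019, Proposition 3). The theorem says that, for a representable target, bounded score differences, and a small enough learning rate, the mean relative harmony gap on error trials eventually falls short of the best margin by at most any given $\theta>0$. The proof pares down the standard analysis of the Hedge algorithm by dispensing with numerical inequalities for the exponential and the logarithm. The worst-case time bound is shown to be of order $\theta^{-2}$, and two side claims of the original paper are corrected. Under the same assumptions, the two-alternative learner almost surely makes only $O(\log\log N)$ errors in $N$ trials.

## 1 Introduction

Winnow-MaxEnt (Moreton, 2019) is a Harmonic Grammar learner which, like Winnow (Littlestone, 1988), responds to an error by multiplying its constraint weights. Two routes to its convergence theorem are available. The original one runs through two preliminary propositions, separate estimates for winner- and loser-preferring constraints, and several inequalities for powers and logarithms. The other is to recognize the update as that of Hedge (Littlestone and Warmuth, 1994; Freund and Schapire, 1997), whose regret bound implies the theorem. The usual short proofs of that bound control each update either by a quadratic estimate followed by $1+y\le e^y$ (Arora et al., 2012, Theorem 2.3; Hazan, 2019, §1.3.3) or by Hoeffding's lemma (Cesa-Bianchi and Lugosi, 2006, Ch. 2).

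The theorem turns out to need none of these estimates. When scores are measured from their weighted mean, a linear term can be subtracted from the update at no cost. It then suffices to know that an average cannot exceed its largest term, and that $e^y$ has slope 1 at $y=0$.

After the learner is described (§2), the theorem is proved in full (§3.1). The remaining sections are not needed for that proof. They recover the original explicit bounds (§3.2), derive an error rate (§3.3), and show that two further claims in the original paper cannot be kept (§4). The discussion (§5) compares the proof with its closest predecessors.

## 2 The Winnow-MaxEnt learner

There are $n$ constraints, with positive weights $w_i$ summing to $W$. A trial presents an intended winner $x^+$ and an intended loser $x^-$ from a set $D$ of pairs. Write $d_i=x_i^+-x_i^-$ for the difference between their scores on the $i$-th constraint, and assume that $|d_i|\le d$ throughout $D$. The *relative harmony gap* is the weighted mean of these differences:

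$$a=\frac1W\sum_i w_id_i. \tag{1}$$

The learner errs with probability $1/(1+e^{aW})$. The weights change only after an error, and then by the rule

$$w_i'=w_i\alpha^{d_i},\qquad \alpha=1+\epsilon, \tag{2}$$

where $\epsilon>0$ is the learning rate. We abbreviate $\log\alpha$ to $\eta$.

Time is counted in errors. Thus $w_i(\tau)$ and $W(\tau)$ are the values after $\tau$ updates, and $d_i(\tau)$ and $a(\tau)$ belong to the error that comes next. Put

$$\bar a(t)=\frac1t\sum_{\tau=0}^{t-1}a(\tau),\qquad w_{\min}=\min_i w_i(0),\qquad V=\log\frac{W(0)}{w_{\min}}.$$

The target is *representable* if there are nonnegative $\mu_1,\dots,\mu_n$ and a number $\delta$ such that

$$\sum_i\mu_id_i>\delta>0\quad\text{for every pair in }D. \tag{3}$$

The *best margin* $A$ is the supremum of $\delta/\sum_i\mu_i$ over all such choices, so $0<A\le d$. Our $A$ and $d$ are Moreton's $A_{\max}$ and $d_{\max}$.

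## 3 Convergence

### 3.1 What the update rule implies

**Proposition 1** (containing Moreton (2019)'s Proposition 3)**.** *Let the target be representable, and let $K$ be the maximum of $e^y-y$ on $|y|\le 2d\eta$. Then for every $\epsilon>0$, every training sequence, and every $t\ge1$,*

$$\bar a(t)\ \ge\ A-\frac{\log K}{\eta}-\frac{V}{\eta t}. \tag{4}$$

*Hence for every $\theta>0$ there is an $\epsilon_\theta>0$, depending only on $\theta$ and $d$, such that if $\epsilon\le\epsilon_\theta$, then $\bar a(t)\ge A-\theta$ for all $t\ge t_\theta=2V/(\theta\eta)$.*

*Proof.* At any one update, the numbers $y_i=\eta(d_i-a)$ satisfy $|y_i|\le2d\eta$ and $\sum_iw_iy_i=0$. Therefore

$$\alpha^{-a}W'=\sum_iw_ie^{y_i}=\sum_iw_i\,(e^{y_i}-y_i)\le KW. \tag{5}$$

For any $\mu$ and $\delta$ as in (3), the $\mu$-weighted average of the totals $\sum_{\tau<t}d_i(\tau)$ exceeds $t\delta/\sum_i\mu_i$. The largest total is thus at least $tA$, and its constraint has weight at least $w_{\min}\alpha^{tA}$. Together with $t$ applications of (5), this gives

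$$w_{\min}\,\alpha^{tA}\ \le\ W(t)\ \le\ W(0)\,\alpha^{t\bar a(t)}K^t. \tag{6}$$

Taking logarithms yields (4). Finally, $e^y-y=1+o(|y|)$ as $y\to0$, so $(\log K)/\eta\to0$ as $\epsilon\to0$. Each subtracted term in (4) is then at most $\theta/2$ when $\epsilon$ is small enough and $t\ge t_\theta$. □

The proof uses only the sequence of updates. Like the original result, it therefore holds for any response rule, any number of candidates per trial, and marks of either sign.

### 3.2 Time bounds

Proposition 1 already gives the right order of magnitude. We may assume $\theta\le2d$, since $\bar a(t)\ge-d\ge A-2d$ always. Because $e^y-y=1+O(y^2)$ near 0, we can take $\eta$ to be a small constant multiple of $\theta/d^2$, and then $t_\theta=O(d^2V/\theta^2)$. With equal initial weights, $V=\log n$, which is the logarithmic dependence on $n$ noted by Moreton.

For a good explicit constant, the familiar second-derivative argument can be substituted for (5).

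**Proposition 2** (the usual Hedge bound, via the lemma of Hoeffding, 1963)**.** *If the target is representable, then for every $\epsilon>0$, every training sequence, and every $t\ge1$,*

$$\bar a(t)\ge A-\frac{\eta d^2}{2}-\frac{V}{\eta t}. \tag{7}$$

*In particular, $\eta=\theta/d^2$ gives $\bar a(t)\ge A-\theta$ for all $t\ge2d^2V/\theta^2$.*

*Proof.* Let $f(s)=\log\sum_i(w_i/W)e^{s(d_i-a)}$. Then $f(0)=f'(0)=0$. Also, $f''(s)$ is the variance of the $d_i$ under probabilities proportional to $w_ie^{sd_i}$, so $f''(s)\le d^2$. Hence $\alpha^{-a}W'/W=e^{f(\eta)}\le e^{\eta^2d^2/2}$, and this number can replace $K$ in (6). □

The time bound in Moreton's Equations 30–32 is the reciprocal of a quantity no larger than $\max_x(\theta x-dx^2)/(Vd)=\theta^2/(4d^2V)$. It is therefore at least twice the bound just obtained.

His Inequality 26 follows as well. For $d\ge1$ and $(d-1)\epsilon<1$, and with $v=V/(\epsilon t)$, it reads

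$$\bar a(t)\ge A-\frac{A\epsilon}{2}-\frac{d^2\epsilon}{1-(d-1)\epsilon}-v.$$

This is trivial if $v\ge A+d$. Otherwise, $1/\eta\le1/\epsilon+1/2$ gives $V/(\eta t)\le v+(A+d)\epsilon/2$. Substitute this into (7) and use $\eta d^2/2+d\epsilon/2\le d^2\epsilon$.

### 3.3 Error rate in two-alternative choice

Proposition 1 implies that a fixed fraction of the errors occur on pairs where the learner strongly favors the right answer. Such errors rapidly become improbable, which limits the total.

**Proposition 3.** *Let the target be representable, and let $\epsilon\le\epsilon_\theta$ for $\theta=A/2$. Let the learner respond as in §2 to pairs chosen from $D$ by any rule, which may depend on earlier trials. Then with probability 1, the number of errors in the first $N$ trials is $O(\log\log N)$.*

*Proof.* Call an error a *slip* if $a\ge A/4$. If $t\ge t_\theta$ and the first $t$ errors include $s$ slips, then

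$$tA/2\le t\,\bar a(t)\le sd+tA/4,$$

so $t\le4ds/A$.

Let $k_N$ be the least nonnegative integer with $(A/4)\,w_{\min}\alpha^{Ak_N}\ge3\log N$. Then $k_N=O(\log\log N)$. Once $k_N$ errors have occurred, the left half of (6) shows that any trial with $a\ge A/4$ has conditional error probability at most $e^{-aW}\le N^{-3}$.

Outside an event of probability at most $N^{-2}$, the first $N$ trials thus contain at most $k_N$ slips, and hence at most $\max(t_\theta,\,4dk_N/A)$ errors. Since $\sum_N N^{-2}$ converges, the Borel–Cantelli lemma completes the proof. □

## 4 A worst-case example

Two further claims follow the theorem in Moreton (2019). One is that $t_\theta=O(\theta^{-3/2})$. The other (his Inequality 37) is a lower bound on the mean log-odds

$$L(t)=\frac1t\sum_{\tau<t}a(\tau)W(\tau).$$

That bound is positive when $\theta<A$, and is asserted for every training sequence and all $t\ge t_\theta$. A single example shows that both claims fail.

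Take three constraints, each with initial weight 1. Let $D$ consist of two pairs $P$ and $Q$, with difference vectors $(2,-1,0)$ and $(-1,2,0)$. If $\sum_i\mu_i=1$, the two margins average to $(\mu_1+\mu_2)/2$, and both equal $1/2$ at $\mu=(1/2,1/2,0)$. Hence $A=1/2$. A trainer can almost surely force any sequence of errors by repeating each pair until it is missed.

**Proposition 4.** *In this example:*

*(a) If $\theta\le1/100$, and $\epsilon$ and $t_\theta$ guarantee $\bar a(t)\ge A-\theta$ for all training sequences and all $t\ge t_\theta$, then $t_\theta\ge1/(40\theta^2)$.*

*(b) For every $\epsilon>0$, if $k$ errors on $P$ are followed by $k$ errors on $Q$, then $L(2k)\to-\infty$ as $k\to\infty$.*

*Proof.* (a) Let the errors alternate $P,Q,P,Q,\dots$. The weights are $(\alpha^k,\alpha^k,1)$ at time $2k$ and $(\alpha^{k+2},\alpha^{k-1},1)$ at time $2k+1$. Thus $a(2k)\to1/2$ and $a(2k+1)\to(2-\alpha^3)/(1+\alpha^3)$, so

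$$\bar a(t)\to\frac12-\frac34\tanh\frac{3\eta}{2}.$$

The guarantee requires $\tanh(3\eta/2)\le4\theta/3$, which for $\theta\le1/100$ forces $\eta\le\theta$.

The same weights show that every error has $a\le(w_1+w_2)/(2W)=1/2-1/(2W)$. For $\tau<1/(2\eta)$ we have $W(\tau)\le3\alpha^{2\tau}<9$, so each of these early gaps is more than $1/18$ below $A$. Consequently,

$$A-\bar a(t)>\frac1{36\eta t}\qquad\text{whenever }t\ge\frac1{2\eta}.$$

The integer $t=\lfloor1/(36\eta\theta)\rfloor$ lies in this range, and the guarantee fails there. Hence $t_\theta>\lfloor1/(36\theta^2)\rfloor\ge1/(40\theta^2)$.

(b) Summing $aW=\sum_iw_id_i$ over the two blocks of errors gives

$$2k\,L(2k)=\sum_{j=0}^{k-1}\left(2\alpha^{2j}-\alpha^{-j}\right)+\sum_{j=0}^{k-1}\left(2\alpha^{2j-k}-\alpha^{2k-j}\right)=-\frac{\alpha+2}{\alpha+1}\,\alpha^{2k}+O(\alpha^k).$$

Dividing by $2k$ proves the claim. □

The order $\theta^{-2}$ in §3.2 is therefore the best possible. The derivation of Inequality 37 breaks down because it treats the gaps $a(\tau)$ as nonnegative. Its intended conclusion, that errors become rare, is supplied by Proposition 3.

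## 5 Discussion

The ingredients of Proposition 1 have long histories. Trapping the total weight between two bounds, as in (6), is the method of Littlestone and Warmuth (1994) and Freund and Schapire (1997), and also of Moreton (2019). The identity $\sum_iw_i(d_i-a)=0$ is Blackwell (1956)'s condition, in the form used by Cesa-Bianchi and Lugosi (2006, Ch. 2). Cancelling the linear term of a centered variable is a standard way to bound moment generating functions (e.g., Vershynin, 2018, §2.5).

The closest arguments known to me are those of Chernov and Vovk (2010, Theorem 7) and Koolen and van Erven (2015, Lemma 1). Both show, for related algorithms, that a discounted sum of exponentiated regrets never increases. The first obtains the discount from Hoeffding's lemma, and the second from the inequality $e^{y-y^2}\le1+y$ for $y\ge-1/2$.

In (5), the corresponding factor $K$ is simply defined to be a maximum, so there is no such inequality to prove, no second-order term to carry through the run, and no restriction on the learning rate. Analysis enters only at the end, as a first derivative. This removes nearly all of the original proof. Relative to the Hedge proofs the saving is modest: their outline is kept and their estimation step is removed, at the price of a constant factor in the time bound, which Proposition 2 restores.

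## References

Arora, S., E. Hazan, and S. Kale (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing 8*, 121–164.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics 6*(1), 1–8.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, learning, and games*. Cambridge University Press.

Chernov, A. and V. Vovk (2010). Prediction with advice of unknown number of experts. arXiv:1006.0475.

Freund, Y. and R. E. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences 55*(1), 119–139.

Hazan, E. (2019). *Introduction to online convex optimization*. arXiv:1909.05207.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association 58*(301), 13–30.

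Koolen, W. M. and T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. arXiv:1502.08009.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning 2*, 285–318.

Littlestone, N. and M. K. Warmuth (1994). The weighted majority algorithm. *Information and Computation 108*(2), 212–261.

Moreton, E. (2019). Constraint breeding during on-line incremental learning. *Proceedings of the Society for Computation in Linguistics 2*, 69–80.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.
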